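# Multilinear Approximation of Functions with a Prescribed Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best $m$-term approximation by products of univariate functions in $d\ge3$ variables. For a finite set $\Lambda\subset\mathbb Z^d$, let $w$ be the least number such that every coordinate flat of dimension $j$, $1\le j<d$, contains at most $w^j$ points of $\Lambda$. We prove that more than $c(d)\,\#\Lambda/w$ products are needed to approximate all trigonometric polynomials with spectrum $\Lambda$ arbitrarily well. For $d=3$ and sufficiently large dilates of a symmetric convex body, this bound is sharp up to an absolute constant.

As a consequence we find the logarithm of the best $m$-term error for classes of functions of three variables analytic in a symmetric convex tube. The constants do not depend on the tube, provided $m$ is large in terms of the tube. The optimum is attained by a special dictionary with one free factor. No dictionary of this type built from orthonormal bases attains it for all tubes.

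The lower bound also shows that border rank is additive, up to a factor depending only on $d$, on direct sums of any number of generic tensors of the same format.

## 1. Introduction

The subject of this paper is nonlinear approximation with regard to dictionaries with tensor product structure. We consider complex-valued $2\pi$-periodic functions of $d$ variables, with normalized $L_p$-norms. For a dictionary $\mathcal D$ and a class $F$ put
$$
\sigma_m(f,\mathcal D)_p:=\inf_{g_i\in\mathcal D,\ c_i}\Big\|f-\sum_{i=1}^m c_ig_i\Big\|_p,\qquad 
\sigma_m(F,\mathcal D)_p:=\sup_{f\in F}\sigma_m(f,\mathcal D)_p .
$$
Every dictionary with tensor product structure is contained in the set $\Pi^d$ of all products $u_1(x_1)\cdots u_d(x_d)$. Two questions arise. How well does $\Pi^d$ approximate? Which smaller dictionary does equally well?

For $d=2$, Temlyakov [T2] studied the dictionary $Y$ of products in which one factor is arbitrary and the other belongs to a fixed orthonormal basis $U$. He showed that $Y$ is as good as $\Pi^2$ on classes of mixed smoothness in a wide range of parameters, and he pointed out how little was known for $d>2$. The upper estimate from [T1] was later extended by Bazarkhanov and Temlyakov [BT]. Malykhin [M] proved the matching lower estimate, so that
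$$
\sigma_m(MW^r_q,\Pi^d)_p\asymp m^{-rd/(d-1)},\qquad 1\le p\le2\le q\le\infty .
$$

These results rest on the study of polynomials whose spectrum is a box. For a finite nonempty set $\Lambda\subset\mathbb Z^d$, let $T(\Lambda)$ be the space of trigonometric polynomials with frequencies in $\Lambda$, and let $T(\Lambda)_2$ be its unit ball in $L_2$. Denote
$$
\operatorname{rk}(\Lambda):=\min\{m:\ \sigma_m(T(\Lambda)_2,\Pi^d)_2=0\}.
$$
This is the border rank of a generic tensor with support $\Lambda$. It has two classical estimates.

1. If $\Lambda$ lies in a cube with $n^d$ lattice points, then a count of parameters gives $\operatorname{rk}(\Lambda)\ge\#\Lambda/(dn)$.
2. A polynomial with spectrum on a coordinate line is a single product. Hence $\operatorname{rk}(\Lambda)$ is at most the number of coordinate lines needed to cover $\Lambda$. This is the mechanism behind $Y$.

For a cube the two estimates have the same order. For other simple spectra they are far apart.

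**Example 1** (a needle). Let $\Lambda$ consist of the $k\in[-R,R]^3$ with $|k_i-k_j|\le\varepsilon R$ for all $i,j$. The two estimates have orders $\varepsilon^2R^2$ and $\varepsilon R^2$.

**Example 2** (a slab). Let $\Lambda$ consist of the $k\in[-R,R]^3$ with $|k_1+k_2+k_3|\le\varepsilon R$. The corresponding functions change slowly under a simultaneous shift of all variables. The two estimates have orders $\varepsilon R^2$ and $R^2$.

We show that, for large $R$, the right order is $\varepsilon R^2$ in Example 1 and $\varepsilon^{1/2}R^2$ in Example 2. Thus both classical methods have to be improved.

A *coordinate $j$-flat* is obtained by fixing $d-j$ coordinates. Denote
$$
w_j(\Lambda):=\max_F\big(\#(\Lambda\cap F)\big)^{1/j},\qquad w(\Lambda):=\max_{1\le j\le d-1}w_j(\Lambda),
$$
where $F$ runs over the coordinate $j$-flats. From now on the constants in $\ll$, $\gg$, $\asymp$ depend only on $d$. In Section 3 we prove that for every $d\ge2$ and every $\Lambda$
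$$
\operatorname{rk}(\Lambda)\gg \#\Lambda/w(\Lambda), \tag{1.1}
$$
together with a quantitative lower bound for the error. In other words, the count of parameters remains valid when the side $n$ is replaced by the local quantity $w(\Lambda)$.

Let $K\subset\mathbb R^d$ be a convex body symmetric about the origin, with volume $|K|$ and norm $\|\cdot\|_K$. Define $w_j(K)$ and $w(K)$ as above, using $j$-dimensional volume in place of cardinality. Put
$$
\Lambda_R:=RK\cap\mathbb Z^d,\qquad \tau(K):=|K|/w(K).
$$
The upper estimates of Section 2 show that (1.1) is sharp for $d=3$:
$$
\operatorname{rk}(\Lambda_R)\asymp\tau(K)R^2,\qquad R\ge R_0(K). \tag{1.2}
$$
For an arbitrary union of equal, sufficiently large lattice cubes in $\mathbb Z^3$, we determine $\operatorname{rk}$ up to a factor logarithmic in the number of cubes.

In Section 4 we apply these results to function classes. The main example is
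$$
A(K):=\Big\{f:\ \sum_k|\hat f(k)|^2e^{2\|k\|_K}\le1\Big\},
$$
whose elements are analytic in the tube over the interior of the polar body of $K$. For $d=3$ and $1\le p\le\infty$ we prove
$$
-\ln\sigma_m(A(K),\Pi^3)_p\asymp-\ln\sigma_m(A(K),Z^3)_p\asymp\big(m/\tau(K)\big)^{1/2},\qquad m\ge m_0(K). \tag{1.3}
$$
Here $Z^d$ is the dictionary of products in which one factor is arbitrary and the other $d-1$ factors are trigonometric polynomials with coefficients $0,\pm1$.

Thus one free factor suffices in three variables, as it does in two. However, the other factors can no longer be taken from orthonormal bases. We prove in Section 5 that, for any choice of such bases, the corresponding analog of $Y$ satisfies
$$
-\ln\sigma_m(A(K),Y)_2\ll\big(m\,w_1(K)/|K|\big)^{1/2},\qquad m\ge m_0(K). \tag{1.4}
$$
For the slab the right side of (1.4) is of order $m^{1/2}$, whereas (1.3) gives $\varepsilon^{-1/4}m^{1/2}$. Section 6 contains consequences for direct sums of tensors and states what is left open.

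Let us indicate the origin of the tools. The use of tangent spaces for generic tensors goes back to Terracini (see [St], [L]). To study the position of a tangent space relative to $T(\Lambda)$, we take many copies of each variable and apply the quantum local lemma of Ambainis, Kempe and Sattath [AKS]. The estimate of marginals in that argument follows the classical one in [HSS]. The passage from tangent spaces to distances uses Bézout's theorem in the manner of Vitushkin and Yomdin (see [YC]).

The upper estimate uses the commutation relation between Walsh functions and dyadic shifts. Anticommuting matrices of this kind were used by Hrubeš [H] for sum-of-squares identities. Cancellation between aggregated products is the idea of Pan's algorithms [P].

## 2. The Upper Estimates

In this section $d\ge3$. Fix an index $i$ and trigonometric polynomials $u_j$, $j\ne i$, with coefficients $0,\pm1$. We call
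$$
\Big\{v(x_i)\prod_{j\ne i}u_j(x_j):\ v\ \text{a trigonometric polynomial}\Big\}\subset Z^d
$$
an *elementary subspace*. Let $z(\Lambda)$ be the least number of elementary subspaces whose sum contains $T(\Lambda)$. The function $z$ is monotone and subadditive, and $\operatorname{rk}(\Lambda)\le z(\Lambda)$.

For $S\subset\mathbb Z^d$ and a positive integer $s$ denote
$$
S[s]:=\big\{sa+x:\ a\in S,\ x\in\{0,\dots,s-1\}^d\big\}.
$$
If $S$ lies on a coordinate line, then $S[s]$ is covered by $s^{d-1}$ coordinate lines, and so
$$
z(S[s])\le s^{d-1}. \tag{2.1}
$$
We need a corresponding estimate for sets lying in a coordinate plane. It is obtained in two lemmas.

**Lemma 2.1.** *Let $A$, $B$ be finite sets, $E\subset A\times B$, and $G:=\mathbb Z_2^A$. Let $\varphi:A\to\{1,\dots,q\}$ and $\psi:B\to\{1,\dots,q\}$ be colorings. Call $(a,b)\in E$ isolated if no other point of $E$ has the pair of colors $(\varphi(a),\psi(b))$, and let $E_0$ be the set of isolated points.*

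*Then there are $q\,\#G$ products $u_\nu(a)v_\nu(g)$ and $q\,\#G$ products $u'_\nu(b)v'_\nu(g)$, whose factors take the values $0,\pm1$, such that every function on $A\times B\times G$ supported in $E_0\times G$ has the form*
$$
\sum_\nu u_\nu(a)\,c_\nu(b)\,v_\nu(g)+\sum_\nu c'_\nu(a)\,u'_\nu(b)\,v'_\nu(g). \tag{2.2}
$$

**Proof.** For $a\in A$ let $\chi_a(g):=(-1)^{g_a}$. For $b\in B$ let $h_b\in G$ be the indicator of the set $\{a:(a,b)\in E\}$. Then
$$
\chi_a(g)-\chi_a(g+h_b)=2\chi_a(g)\,\mathbf 1_E(a,b). \tag{2.3}
$$
The first family of products is
$$
\big(\mathbf 1_{\varphi(a)=\alpha}\,\chi_a(g_0)\big)\cdot\mathbf 1_{g=g_0},\qquad 1\le\alpha\le q,\quad g_0\in G .
$$
The second family is
$$
\big(\mathbf 1_{\psi(b)=\beta}\,\xi(h_b)\big)\cdot\xi(g),\qquad 1\le\beta\le q,\quad \xi\ \text{a character of }G .
$$
The functions (2.2) form a linear space.

Take an isolated point $(a_0,b_0)$ with colors $(\alpha,\beta)$ and an arbitrary function $F$ on $G$. Define
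$$
\begin{aligned}
F_1(a,b,g)&:=\mathbf 1_{\varphi(a)=\alpha}\mathbf 1_{\psi(b)=\beta}\,\chi_a(g)\,F(g+h_b),\\
F_2(a,b,g)&:=\mathbf 1_{\varphi(a)=\alpha}\mathbf 1_{\psi(b)=\beta}\,\chi_a(g+h_b)\,F(g+h_b).
\end{aligned}
$$
Splitting $F_1$ according to the value of $g$, we see that it has the form of the first sum in (2.2). Next, expand $\chi_aF=\sum_\xi c_\xi(a)\xi$. Then
$$
F_2=\sum_\xi\big(\mathbf 1_{\varphi(a)=\alpha}c_\xi(a)\big)\big(\mathbf 1_{\psi(b)=\beta}\xi(h_b)\big)\xi(g)
$$
has the form of the second sum.

Since $(a_0,b_0)$ is isolated, (2.3) gives
$$
F_1-F_2=2\cdot\mathbf 1_{(a,b)=(a_0,b_0)}\,\chi_{a_0}(g)F(g+h_{b_0}).
$$
As $F$ varies, this runs over all functions supported in $\{(a_0,b_0)\}\times G$. Summation over $E_0$ proves the lemma. ∎

**Lemma 2.2.** *Let $E\subset\mathbb Z^d$ lie in a coordinate $2$-flat and in a cube with $t^d$ lattice points. If $2^t$ divides $s$, then*
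$$
z(E[s])\le48\,(\#E)^{1/2}s^{d-1}.
$$

**Proof.** We may assume that the first two coordinates vary on the flat, and we regard $E$ as a subset of $A\times B$ with $\#A=\#B=t$. Put $e:=\#E$.

At most $2\sqrt e$ rows and columns contain more than $\sqrt e$ points of $E$. By (2.1), the points on them require at most $2\sqrt e\,s^{d-1}$ elementary subspaces. Let $E'$ be the set of remaining points.

Color $A$ and $B$ independently and uniformly with $q:=\lceil5\sqrt e\,\rceil\le6\sqrt e$ colors. A given point of $E'$ fails to be isolated in $E'$ with probability at most
$$
2\sqrt e/q+e/q^2<1/2 .
$$
Fix colorings for which the set $E_0$ of isolated points contains at least half of $E'$.

Since $\#G=2^t$ divides $s$, a frequency $k\in E_0[s]$ can be indexed as follows:
$$
k_1\leftrightarrow(a,y_1),\qquad k_2\leftrightarrow(b,y_2),\qquad k_3\leftrightarrow(g,y_3).
$$
Here $(a,b)\in E_0$ and $g\in G$, while $y_1,y_2$ take $s$ values and $y_3$ takes $s2^{-t}$ values. Each of $k_4,\dots,k_d$ takes $s$ values.

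For fixed $y_1,y_2,y_3,k_4,\dots,k_d$, apply Lemma 2.1 to the Fourier coefficients of $f\in T(E_0[s])$. A term of the first sum in (2.2) lies in an elementary subspace with free variable $x_2$. This subspace depends on $\nu,y_1,y_3,k_4,\dots,k_d$, but not on $y_2$ or $f$. The number of such subspaces is at most
$$
q2^t\cdot s\cdot s2^{-t}\cdot s^{d-3}=qs^{d-1}.
$$
The second sum is treated in the same way, with free variable $x_1$. Hence $z(E_0[s])\le12\sqrt e\,s^{d-1}$.

We have used at most $14\sqrt e\,s^{d-1}$ subspaces, and at most $e/2$ points are left. We repeat the procedure with these points. Since $14/(1-2^{-1/2})<48$, the lemma follows. ∎

**Theorem 2.1.** *Let $d\ge3$ and let $K\subset\mathbb R^d$ be a symmetric convex body. Then for $R\ge R_0(K)$*
$$
z(\Lambda_R)\ll\frac{|K|}{\max(w_1(K),w_2(K))}\,R^{d-1}.
$$

**Proof.** Let $j\in\{1,2\}$. Take a coordinate $j$-flat $F$ on which $w_j:=w_j(K)$ is attained, and let $K'$ be the projection of $K$ onto the other $d-j$ coordinates. By convexity $K\supset\frac12(K\cap F)+\frac12K$. So over each point of a translate of $\frac12K'$, the section of $K$ contains a translate of $\frac12(K\cap F)$. Therefore
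$$
w_j^j\,|K'|\le2^d|K|. \tag{2.4}
$$

Fix $M$ such that $[-1,1]^d\subset MK$. We count lattice points by comparing them with the unit cubes centered at these points.

Let $j=1$ and $R\ge M$. The set $\Lambda_R$ is covered by at most $(2R)^{d-1}|K'|$ coordinate lines. By (2.4), $z(\Lambda_R)\ll R^{d-1}|K|/w_1$.

Let $j=2$. Put $S:=2MK\cap\mathbb Z^d$, and choose $t$ such that $S$ lies in a cube with $t^d$ lattice points. For $R\ge2^tM$ there is a multiple $s$ of $2^t$ with $R/M\le s\le2R/M$. If $k\in\Lambda_R$, then
$$
\lfloor k/s\rfloor\in k/s+[-1,1]^d\subset2MK .
$$
Hence $\Lambda_R\subset S[s]$. The set $S$ is covered by at most $(3M)^{d-2}|K'|$ flats parallel to $F$, and each of them contains at most $(3Mw_2)^2$ points of $S$. Lemma 2.2 and (2.4) give
$$
z(\Lambda_R)\le48\,(3Ms)^{d-1}w_2|K'|\ll R^{d-1}|K|/w_2 .\qquad∎
$$

Without convexity, the lines and planes can be selected by a greedy procedure. Denote
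$$
\nu(S):=\max_{\emptyset\ne S'\subset S}\#S'/w(S').
$$

**Theorem 2.2.** *Let $S\subset\mathbb Z^3$ be a nonempty set lying in a cube with $t^3$ lattice points, and let $2^t$ divide $s$. Then*
$$
z(S[s])\le48\,\nu(S)(1+\ln\#S)\,s^2 .
$$

**Proof.** Let $S'$ be the part of $S$ not yet covered, and put $w:=w(S')$. Either some coordinate line contains exactly $w$ points of $S'$, or some coordinate plane contains exactly $w^2$ points of $S'$. Remove these points, and let $u$ be their number. By (2.1) or Lemma 2.2, they require at most
$$
48s^2u/w\le48s^2\nu(S)\,u/\#S'
$$
elementary subspaces. The sum of the ratios $u/\#S'$ over all steps does not exceed $\sum_{i=1}^{\#S}1/i\le1+\ln\#S$. ∎

## 3. Lower Bounds for Best Multilinear Approximation

The aim of this section is the following estimate. It places no restrictions on the factors or on the size of the coefficients of the approximant.

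**Theorem 3.1.** *For every $d\ge2$ there are positive constants $c(d)$ and $C(d)$ with the following property. If $\Lambda$ lies in a cube with $n^d$ lattice points and $m\le c(d)\,\#\Lambda/w(\Lambda)$, then*
$$
\sigma_m(T(\Lambda)_2,\Pi^d)_2\ge\exp\big(-C(d)\,n^d/\#\Lambda\big).
$$

The orthogonal projection onto the frequencies of the cube maps products to products and does not increase the error. We may therefore work in $H^{\otimes d}$, where $H:=\mathbb C^n$, with the standard basis $e_k$, $k\in[n]^d$. Here $[n]:=\{1,\dots,n\}$.

Write $w:=w(\Lambda)$. We will use the inequalities
$$
w\le n,\qquad \#\Lambda\le nw^{d-1}. \tag{3.1}
$$
Set
$$
\gamma:=2^{-d-1},\qquad c(d):=\gamma/(320d^2),\qquad \kappa:=1/(160d).
$$

We need three lemmas. The first is the local lemma of [AKS], and we include its short proof.

Let $\mathcal H$ be a tensor product of copies of $H$ indexed by a finite set of *sites*. Let $\mathcal E$ be a family of nonempty sets of sites. For each $e\in\mathcal E$, let $W_e$ be a subspace of the tensor product $H_e$ of the copies indexed by $e$. For $\mathcal A\subset\mathcal E$, denote by $G_{\mathcal A}$ the orthogonal complement in $\mathcal H$ of
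$$
\sum_{e\in\mathcal A}W_e\otimes(\text{the remaining copies of }H).
$$

**Lemma 3.1.** *Assume that $\dim W_e\le\rho\dim H_e$ for all $e$, that each $e$ meets at most $\Delta$ members of $\mathcal E$, and that $4\rho\Delta\le1$. Then for all $\mathcal A\subset\mathcal E$ and $e\in\mathcal E$*
$$
\dim G_{\mathcal A\cup\{e\}}\ge(1-2\rho)\dim G_{\mathcal A}.
$$

**Proof.** We use induction on $\#\mathcal A$. Let $\mathcal B$ consist of the members of $\mathcal A$ disjoint from $e$. Then $G_{\mathcal B}=H_e\otimes G'$ for some $G'$, and $G_{\mathcal B\cup\{e\}}=W_e^\perp\otimes G'$. We have
$$
G_{\mathcal A}\subset G_{\mathcal B},\qquad G_{\mathcal A\cup\{e\}}=G_{\mathcal A}\cap G_{\mathcal B\cup\{e\}}.
$$
So the codimension of $G_{\mathcal A\cup\{e\}}$ in $G_{\mathcal A}$ is at most $\rho\dim G_{\mathcal B}$. Adding the members of $\mathcal A\setminus\mathcal B$ one at a time and using the induction hypothesis, we get
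$$
\dim G_{\mathcal A}\ge(1-2\rho)^\Delta\dim G_{\mathcal B}\ge\tfrac12\dim G_{\mathcal B}.
$$
The two estimates give the claim. ∎

The second lemma concerns a random subgrid of $[n]^d$. For an array $x=(x_{i,j})$, $i\in[d]$, $j\in[D]$, with entries in $[n]$, and for $a\in[D]^d$, write
$$
x_a:=(x_{1,a_1},\dots,x_{d,a_d}),\qquad X(x):=\#\{a:\ x_a\in\Lambda\}.
$$

We use the following inequality of McDiarmid and Reed [MR]. Let $M\ge0$ be a function of finitely many independent random variables, and let $M_v$ be its infimum over the $v$th variable. Suppose that $0\le M-M_v\le1$ for all $v$ and that $\sum_v(M-M_v)\le dM$. Then
$$
\mathbf P(M\le\mathbf EM-u)\le\exp\Big(-\frac{u^2}{2(d\,\mathbf EM+u/3)}\Big),\qquad u>0. \tag{3.2}
$$

**Lemma 3.2.** *Let $1\le D\le\gamma n/w$ and $\mu:=\#\Lambda\,(D/n)^d$. If the $x_{i,j}$ are independent and uniformly distributed in $[n]$, then*
$$
\mathbf P(X\le\mu/4)\le e^{-\mu/(20d)}.
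$$

**Proof.** Call $a$ a hit if $x_a\in\Lambda$. The expected number of hits is $\mu$. Let $M\le X$ be the largest size of a family of hits any two of which differ in all $d$ coordinates.

Condition on $x_a=k\in\Lambda$. Let $J\subset[d]$ have $j$ elements, $1\le j\le d-1$. At most $D^j$ tuples differ from $a$ exactly in the coordinates from $J$, and each of them is a hit with conditional probability at most $(w/n)^j$. So the expected number of other hits sharing a coordinate with $a$ is at most $2^d\gamma=1/2$. Counting the hits that share no coordinate with another hit, we obtain $\mathbf EM\ge\mu/2$.

Fix a largest family. Changing one variable $x_{i,j}$ destroys at most one of its members, and only $dM$ variables are involved in the family. Thus (3.2) applies. Taking $u=\mathbf EM/2$, we get
$$
\mathbf P(X\le\mu/4)\le\exp\Big(-\frac{\mathbf EM}{8(d+1/6)}\Big)\le e^{-\mu/(20d)}.\qquad∎
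$$

The third lemma is the main step. For a subspace $W_i\subset H^{\otimes(d-1)}$, let $W_i\otimes_iH\subset H^{\otimes d}$ denote the tensor product with $H$ inserted in the $i$th place.

**Lemma 3.3.** *Let $\dim W_i\le m\le c(d)\,\#\Lambda/w$ for $i=1,\dots,d$, and let $L:=\sum_{i=1}^dW_i\otimes_iH$. Then*
$$
\sum_{k\in\Lambda}\|P_{L^\perp}e_k\|^2\ge\kappa\,\#\Lambda,
$$
*where $P$ denotes orthogonal projection.*

**Proof.** Enlarging $H$ does not change the distances from the vectors $e_k$, $k\in\Lambda$, to $L$. So we may assume $n\ge w/\gamma$. Put $D:=\lfloor\gamma n/w\rfloor$. Then $D\ge\gamma n/(2w)$. Let $\mu$ be as in Lemma 3.2.

Take $dD$ sites $(i,j)$, arranged in $d$ rows of length $D$. Let $\mathcal E$ consist of all sets that omit one row and contain exactly one site from each of the other rows. If $e$ omits row $i$, put $W_e:=W_i$.

Then $\#\mathcal E=dD^{d-1}$, and any set of at most $d$ sites meets at most $\Delta:=d^2D^{d-2}$ members of $\mathcal E$. Put $\rho:=m/n^{d-1}$. By (3.1),
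$$
\rho\Delta\le c(d)\,d^2(wD/n)^{d-2}\le1/4 ,
$$
so Lemma 3.1 applies. Moreover,
$$
4\rho\,\#\mathcal E\le4d\,c(d)\,\mu\,\frac{n}{Dw}\le\frac{8d\,c(d)}{\gamma}\,\mu=\frac{\mu}{40d}.
$$
Let $G:=G_{\mathcal E}$. Since $1-2\rho\ge e^{-4\rho}$, Lemma 3.1 gives
$$
\dim G\ge e^{-\mu/(40d)}\,n^{dD}. \tag{3.3}
$$

The standard basis vectors $e_x$ of $\mathcal H$ are indexed by the arrays $x$. Consider the probability distribution
$$
\pi(x):=\|P_Ge_x\|^2/\dim G .
$$
We estimate $\mathbf E_\pi X$ from both sides.

By (3.3), $\pi(x)\le e^{\mu/(40d)}n^{-dD}$. Lemma 3.2 therefore gives $\pi(X\le\mu/4)\le e^{-\mu/(40d)}$. Since $X$ is an integer,
$$
\mathbf E_\pi X\ge\max(1,\mu/4)\big(1-e^{-\mu/(40d)}\big)\ge\frac{\mu}{80d}. \tag{3.4}
$$
For the last inequality, consider the cases $\mu\le40d$ and $\mu>40d$ separately.

Now fix $a\in[D]^d$. Let $\mathcal B$ consist of the members of $\mathcal E$ that contain none of the sites $(i,a_i)$. Separating these $d$ sites, write $G_{\mathcal B}=H^{\otimes d}\otimes G'$. By Lemma 3.1,
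$$
\dim G\ge(1-2\rho)^\Delta\dim G_{\mathcal B}\ge\tfrac12n^d\dim G'.
$$
The $d$ members of $\mathcal E$ formed from these sites show that $G\subset L^\perp\otimes G'$. Hence for every $k\in[n]^d$
$$
\pi(x_a=k)\le\frac{\|P_{L^\perp}e_k\|^2\dim G'}{\dim G}\le2n^{-d}\|P_{L^\perp}e_k\|^2 .
$$
Summing over $a\in[D]^d$ and $k\in\Lambda$, we get
$$
\mathbf E_\pi X\le2(D/n)^d\sum_{k\in\Lambda}\|P_{L^\perp}e_k\|^2. \tag{3.5}
$$
The lemma follows from (3.4), (3.5) and the definition of $\mu$. ∎

**Proof of Theorem 3.1.** We may assume $m\ge1$. Let $V:=\operatorname{span}\{e_k:k\in\Lambda\}$, regarded as a real space of dimension $N:=2\#\Lambda$, and let $B$ be its closed unit ball. Put $Q:=2dmn$, and consider the polynomial map
$$
\Phi:\mathbb R^Q\to H^{\otimes d},\qquad \Phi(\theta):=\sum_{l=1}^mu_{l,1}\otimes\dots\otimes u_{l,d},
$$
where $\theta$ collects the real and imaginary parts of all the factors.

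The range of the differential of $\Phi$ at $\theta$ lies in a subspace $L=L(\theta)$ of the form considered in Lemma 3.3. Indeed, we take for $W_i$ the span of the $m$ products with the $i$th factor omitted. The real operator $P_{L^\perp}|_V$ has $N$ singular values. They do not exceed $1$, and by Lemma 3.3 their squares sum to at least $\kappa N$. Consequently,
$$
\text{at least }\kappa N/2\text{ singular values of }P_{L^\perp}|_V\text{ are}\ \ge(\kappa/2)^{1/2}. \tag{3.6}
$$

Let $\varepsilon>\sigma_m(T(\Lambda)_2,\Pi^d)_2$. By compactness there is $b>0$ such that every $v\in B$ satisfies $\|v-\Phi(\theta)\|<\varepsilon$ for some $\theta$ with $|\theta|\le b$. For $|\zeta|\le b$ put
$$
\Psi(v,\theta):=\|v-\Phi(\theta)\|^2+\frac{3\varepsilon^2}{4b^2}\,|\theta-\zeta|^2 .
$$
For each $v\in B$ the minimum of $\Psi$ over $\theta$ is attained and is at most $4\varepsilon^2$.

The parameter $\zeta$ enters $\nabla_\theta\Psi$ only through an additive constant. By Sard's theorem we can choose $\zeta$ so that $0$ is a regular value of the map $\nabla_\theta\Psi:V\times\mathbb R^Q\to\mathbb R^Q$. Then $\mathcal M:=\{\nabla_\theta\Psi=0\}$ is a smooth manifold of dimension $N$. Define
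$$
y:=\frac{v-\Phi(\theta)}{2\varepsilon},\qquad \mathcal M_0:=\{(v,\theta)\in\mathcal M:\ \|v\|\le1,\ \|y\|\le1\}.
$$
The projection $(v,\theta)\mapsto v$ maps $\mathcal M_0$ onto $B$.

The pair $(v,y)$ has $N+2n^d$ real coordinates. For a set $I$ of $N$ of these coordinates, let $\omega_I$ be the exterior product of their differentials on $\mathcal M$. Let $\omega_0$ correspond to the coordinates of $v$. By the area formula,
$$
\int_{\mathcal M_0}|\omega_0|\ge\operatorname{vol}B. \tag{3.7}
$$

Consider a point of $\mathcal M$ where $\omega_I\ne0$ and where the coordinates from $I$ take prescribed values. It is a nondegenerate solution of a system of $N+Q$ polynomial equations of degree at most $2d$ in $N+Q$ unknowns. By Bézout's theorem (see [BCR, Chapter 11]), the number of such solutions is at most $(2d)^{N+Q}$. On $\mathcal M_0$ the coordinates from $I$ range over a subset of a ball of radius $\sqrt2$. The area formula therefore gives
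$$
\int_{\mathcal M_0}|\omega_I|\le(2d)^{N+Q}\,2^{N/2}\operatorname{vol}B. \tag{3.8}
$$

Near a point where $\omega_0\ne0$, the variable $v$ is a local coordinate on $\mathcal M$. Let $y'$ be the derivative of $y$ with respect to $v$ at this point. Since the differential of $\Phi$ takes values in $L$,
$$
2\varepsilon\,P_{L^\perp}y'=P_{L^\perp}|_V .
$$
By (3.6), at least $\kappa N/2$ singular values of $y'$ are not less than $(\kappa/8)^{1/2}/\varepsilon$. The Cauchy–Binet formula now gives
$$
\sum_I|\omega_I|\ge\det(\mathrm{Id}+y'^{\,T}y')^{1/2}\,|\omega_0|\ge\Big(\frac{(\kappa/8)^{1/2}}{\varepsilon}\Big)^{\kappa N/2}|\omega_0| .
$$
We integrate this inequality over $\mathcal M_0$ and use (3.7) and (3.8):
$$
\Big(\frac{(\kappa/8)^{1/2}}{\varepsilon}\Big)^{\kappa\,\#\Lambda}\le2^{N+2n^d}(2d)^{N+Q}\,2^{N/2}.
$$
We have $N\le2n^d$. By (3.1), $m\le n^{d-1}$, and so $Q\le2dn^d$. Thus the right side is at most $\exp(C_1(d)n^d)$, and $\varepsilon\ge\exp(-C(d)n^d/\#\Lambda)$. ∎

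**Remark 3.1.** Only orthonormality and the tensor product structure of the trigonometric system were used. Theorem 3.1 holds equally for subspaces spanned by elements of any tensor product of orthonormal systems, for instance the system $U^d$ from [T2].

## 4. Sharp Estimates for Functions of Three Variables

Let $K\subset\mathbb R^d$ be a symmetric convex body. Comparison of lattice points with unit cubes gives, for $R\ge R_0(K)$,
$$
\#\Lambda_R\ge\tfrac12R^d|K|,\qquad w_j(\Lambda_R)\le2Rw_j(K),\quad 1\le j\le d-1. \tag{4.1}
$$
Also, $\Lambda_R$ lies in a cube with $n^d\le C(K)\,\#\Lambda_R$ lattice points. Theorem 3.1 therefore implies
$$
\sigma_m(T(\Lambda_R)_2,\Pi^d)_2\ge\delta(K)>0\qquad\text{for}\quad m\le\tfrac14c(d)\,\tau(K)R^{d-1}, \tag{4.2}
$$
where $\delta(K)$ does not depend on $R$.

**Theorem 4.1.** (i) *Let $d\ge3$, let $K$ be a symmetric convex body, and let $R\ge R_0(K)$. Then*
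$$
\frac{|K|}{w(K)}R^{d-1}\ll\operatorname{rk}(\Lambda_R)\le z(\Lambda_R)\ll\frac{|K|}{\max(w_1(K),w_2(K))}R^{d-1}.
$$
*For $d=3$ both sides equal $\tau(K)R^2$.*

(ii) *Let $S\subset\mathbb Z^3$ be a nonempty set lying in a cube with $t^3$ lattice points, and let $2^t$ divide $s$. Then*
$$
\nu(S)s^2\ll\operatorname{rk}(S[s])\le z(S[s])\ll\nu(S)(1+\ln\#S)\,s^2 .
$$

**Proof.** Part (i) follows from (4.2) and Theorem 2.1. The upper estimate in (ii) is Theorem 2.2. For the lower estimate, apply Theorem 3.1 to $S'[s]$ with $S'\subset S$, and note that $\#S'[s]=s^3\#S'$ and $w(S'[s])=s\,w(S')$. ∎

For the needle of Example 1 we have $|K|\asymp\varepsilon^2$ and $w_1\asymp w_2\asymp\varepsilon$. For the slab of Example 2 we have $|K|\asymp w_1\asymp\varepsilon$ and $w_2\asymp\varepsilon^{1/2}$. This gives the orders stated in the Introduction.

We turn to function classes. For a positive nonincreasing function $h$ on $[0,\infty)$ define
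$$
W^h(K):=\Big\{f:\ \sum_k|\hat f(k)|^2\,h(\|k\|_K)^{-2}\le1\Big\}.
$$
This scale contains Sobolev, Gevrey and analytic classes.

**Theorem 4.2.** *Let $d=3$. There are absolute constants $c_1,c_2>0$ such that for every symmetric convex body $K$, every such $h$, and all $m\ge m_0(K)$,*
$$
\delta(K)\,h\big(c_2(m/\tau(K))^{1/2}\big)\le\sigma_m(W^h(K),\Pi^3)_2\le\sigma_m(W^h(K),Z^3)_2\le h\big(c_1(m/\tau(K))^{1/2}\big).
$$
*The numbers $\delta(K)>0$ and $m_0(K)$ do not depend on $h$.*

**Proof.** Take $R:=c_1(m/\tau(K))^{1/2}$, with $c_1$ so small that Theorem 2.1 gives $z(\Lambda_R)\le m$. The Fourier sum of $f\in W^h(K)$ over $\Lambda_R$ is then a sum of at most $m$ elements of $Z^3$. Its distance from $f$ is at most $h(R)$.

Next take $R:=c_2(m/\tau(K))^{1/2}$ with $c_2^2=4/c(3)$. Since $h(R)\,T(\Lambda_R)_2\subset W^h(K)$, the lower estimate follows from (4.2). ∎

**Theorem 4.3.** *Let $K\subset\mathbb R^3$ be a symmetric convex body, $1\le p\le\infty$, and $m\ge m_0(K)$. Then, with absolute constants,*
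$$
-\ln\sigma_m(A(K),\Pi^3)_p\asymp-\ln\sigma_m(A(K),Z^3)_p\asymp\big(m/\tau(K)\big)^{1/2}.
$$

**Proof.** We use the same two values of $R$ as in the preceding proof, with $h(u)=e^{-u}$.

For the upper estimate of the error it suffices to take $p=\infty$. By the Cauchy inequality, the uniform error of the Fourier sum over $\Lambda_R$ is at most
$$
\Big(\sum_{\|k\|_K>R}e^{-2\|k\|_K}\Big)^{1/2}\le e^{-R/2},\qquad R\ge R_0(K).
$$

For the lower estimate it suffices to take $p=1$. Let $P$ be the projection onto the frequencies of a cube that contains $\Lambda_R$ and has $n^3\le C(K)R^3$ lattice points. Every Fourier coefficient is bounded by the $L_1$-norm. So for $f\in T(\Lambda_R)$ and any sum $g$ of $m$ products,
$$
\|f-Pg\|_2\le n^{3/2}\|f-g\|_1 ,
$$
and $Pg$ is again a sum of $m$ products. By (4.2),
$$
\sigma_m(A(K),\Pi^3)_1\ge n^{-3/2}\delta(K)e^{-R}\ge e^{-2R},\qquad R\ge R_0(K).\qquad∎
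$$

## 5. Dictionaries Built from Orthonormal Bases

Let $\Phi_1,\dots,\Phi_d$ be arbitrary orthonormal bases of the univariate space $L_2$. Denote by $Y$ the dictionary of all products
$$
v(x_i)\prod_{j\ne i}\varphi_j(x_j),\qquad v\in L_2,\quad\varphi_j\in\Phi_j,\quad i=1,\dots,d .
$$
For $d=2$ and $\Phi_1=\Phi_2=U$ this is the dictionary of [T2]. We show that such a dictionary can profit only from $w_1$, even if the bases are chosen with knowledge of the spectrum.

**Theorem 5.1.** *For any orthonormal bases $\Phi_1,\dots,\Phi_d$, any $\Lambda$, and $m\le\#\Lambda/(8d\,w_1(\Lambda))$, we have*
$$
\sigma_m(T(\Lambda)_2,Y)_2\ge2^{-1/2}.
$$

**Proof.** Fixing $i$ and the functions $\varphi_j$, $j\ne i$, and letting $v$ vary, we obtain a subspace $\ell$ of $L_2$. Each $\ell$ is the closed span of a part of the basis $\Phi_1\otimes\dots\otimes\Phi_d$. For a given $i$, these subspaces form an orthogonal decomposition of $L_2$.

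An $m$-term approximant lies in a sum of $m$ such subspaces. Therefore
$$
\sigma_m(f,Y)_2^2\ge\|f\|_2^2-\sup_{\ell_1,\dots,\ell_m\ \text{distinct}}\ \sum_{l=1}^m\|P_{\ell_l}f\|_2^2\ge\|f\|_2^2-\Big(m\sum_\ell\|P_\ell f\|_2^4\Big)^{1/2}. \tag{5.1}
$$

Let $f\in T(\Lambda)$ have independent standard complex Gaussian coefficients, and put $t_\ell:=\mathbf E\|P_\ell f\|_2^2$. Then
$$
t_\ell=\sum_{k\in\Lambda}\prod_{j\ne i}|\hat\varphi_j(k_j)|^2\le w_1(\Lambda),\qquad\sum_\ell t_\ell=d\,\#\Lambda,\qquad\mathbf E\|P_\ell f\|_2^4\le2t_\ell^2 .
$$
Taking expectations in (5.1), we get
$$
\mathbf E\,\sigma_m(f,Y)_2^2\ge\#\Lambda-\big(2dm\,w_1(\Lambda)\,\#\Lambda\big)^{1/2}\ge\tfrac12\#\Lambda=\tfrac12\mathbf E\|f\|_2^2 .
$$
Hence some nonzero $f\in T(\Lambda)$ satisfies $\sigma_m(f,Y)_2^2\ge\frac12\|f\|_2^2$. ∎

Relation (1.4) follows from Theorem 5.1, (4.1) and the inclusion $e^{-R}T(\Lambda_R)_2\subset A(K)$. With the trigonometric bases, covering by lines attains the order in (1.4). Thus, on a family of convex bodies in $\mathbb R^3$, a dictionary of the type $Y$ can attain (1.3) in $L_2$ with uniform constants exactly when $w_2(K)/w_1(K)$ stays bounded.

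## 6. Further Remarks

Theorem 3.1 has consequences for tensors that require neither convexity nor large cubes. The *border rank* of a tensor is the least $m$ such that the tensor is a limit of sums of $m$ products. The complex tensors of border rank at most $m$ form an algebraic set (see [L]). By Theorem 3.1, a generic tensor with support $\Lambda$, that is, one outside a proper algebraic subset, has border rank greater than $c(d)\,\#\Lambda/w(\Lambda)$.

**Theorem 6.1.** *Let $d\ge3$, $t\ge1$ and $s_1\ge\dots\ge s_d$. For a generic $t$-tuple of tensors $f_1,\dots,f_t\in\mathbb C^{s_1}\otimes\dots\otimes\mathbb C^{s_d}$, the border rank of $f_1\oplus\dots\oplus f_t$ exceeds*
$$
c(d)\,t\,s_2\cdots s_d\ \ge\ c(d)\sum_{l=1}^t\operatorname{rank}f_l .
$$

**Proof.** The support $\Lambda$ is a union of $t$ boxes whose projections on each axis are disjoint. A coordinate flat of dimension less than $d$ meets at most one of the boxes, so $w(\Lambda)=s_1$. Also $\#\Lambda=ts_1\cdots s_d$. Finally, each $f_l$ has rank at most $s_2\cdots s_d$. ∎

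For special tensors, exact additivity fails for border rank (Schönhage [Sc]) and for rank (Shitov [Sh]). Additivity of the generic rank for cubical tensors of order three is the subject of the recent preprint [G], and we claim no priority for that case. Theorem 6.1 loses a constant factor, but it concerns border rank, all orders and formats, and any number of summands.

**Theorem 6.2.** *Let $S\subset[t]^3$ be a Latin square, that is, a set with exactly one point on each coordinate line of $[t]^3$. Then*
$$
\operatorname{rk}(S[s])\gg t^{3/2}s^2\qquad\text{for all } s\ge1.
$$
*If $2^t$ divides $s$, then $\operatorname{rk}(S[s])\asymp t^{3/2}s^2$.*

**Proof.** We have $\#S[s]=t^2s^3$ and $w(S[s])=t^{1/2}s$, so the lower estimate follows from Theorem 3.1. For the upper estimate, apply Lemma 2.2 to $t$ parallel planes, each containing $t$ points of $S$. ∎

For $s=1$ the count of parameters gives only a bound of order $t$. We stress that our bounds concern generic coefficients and give no explicit tensors of large rank.

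Several questions are not settled here.

1. For $d\ge4$, the two sides of Theorem 4.1(i) have the same order only when $w(K)\asymp\max(w_1(K),w_2(K))$. We do not know whether Lemma 2.2 has an analog for $j$-flats, $3\le j<d$, with $(\#E)^{1-1/j}$ in place of $(\#E)^{1/2}$.
2. The upper estimates need cubes of side at least $2^t$, so $R_0(K)$ and $m_0(K)$ are very large for thin bodies. In particular, we do not determine the order in Theorem 6.2 for $s=1$.
3. We do not know whether the logarithm in Theorem 4.1(ii) is necessary.
4. The error bound of Theorem 3.1 deteriorates as the density of $\Lambda$ tends to zero. For this reason it does not determine the order of $\sigma_m(MW^r_q,\Pi^d)_p$ for $q<\min(p,2)$ and $d\ge3$.
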